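\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\dc}{d_{\cos}}
\newcommand{\e}{\mathbf e}
\newcommand{\lb}{\underline\beta}
\newcommand{\ub}{\overline\beta}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{Step #1.}}

\title{Bayes consistency and exact regret of local depth-based classification of directional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

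\begin{abstract}
Directional data can be classified by plotting their depths with respect to two groups and separating the resulting points by a polynomial. For the local cosine distance depth, Gismondi, Rivieccio and Pandolfo obtained Bayes consistency assuming continuous positive densities and a Bayes rule that is itself of this form. We remove both assumptions. With hold-out selection, the classifier is strongly consistent for all densities if and only if the degree is at least two or the priors are equal. Once the locality levels are adjusted for the priors, it is strongly consistent for all distributions on the sphere. For smooth densities we find the exact asymptotic regret. The maximum depth rule matches the optimal nonnegatively weighted nearest neighbour classifier, and a polynomial separator improves on it unless certain moments of the bias vanish.
\end{abstract}

\section{Introduction}

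Wind directions, palaeomagnetic orientations and square-root transformed compositions are all points of a unit sphere $S^{q-1}\subset\mathbb R^q$, $q\ge2$. A depth function ranks such points by their centrality in a distribution. The Depth vs.\ Depth (DD) classifier of \citet{li} represents a point by its depths in two groups and separates the groups by a polynomial in that plane.

A global depth cannot follow several modes, and this has led to local depths \citep{pvb13}. On the sphere, \citet{grp} localized the cosine distance depth of \citet{ppp} and used the resulting local cosine distance depth (LCDD) in the DD-classifier. Their main theorem states that the risk converges in probability to the Bayes risk. It is restricted to continuous densities bounded away from zero, and it rests on their assumption (A1): for a unique locality level $\beta^*>0$ and polynomial $s_B$, the population DD-rule \emph{equals} the Bayes rule. Thus the approximation error is assumed to be zero.

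Some other local depth methods need no such assumption. The depth-based neighbour rules of \citet{pvb15} are weakly consistent for almost everywhere continuous densities, and the localized spatial depth of \citet{dutta} recovers smooth densities in the limit. The benchmarks outside depth are the nearest neighbour rules. They are universally consistent \citep{stone}, their regret has an exact expansion \citep{hps}, and their optimal nonnegative weights were found by \citet{samworth}. The LCDD is related to these rules, because it is a transform of the distance to a measure of \citet{chazal}. The associated density estimate was studied by \citet{biau}, and \citet{gweon} classify by the distance to the $k$-th neighbour in each class.

The goal of this work is to remove (A1) and to compare the LCDD-based classifier with these benchmarks. We prove the following.
\begin{enumerate}
\item Separators of degree two give almost sure Bayes consistency for every pair of densities. If the locality levels are inversely proportional to the priors, which changes nothing for equal priors, it holds for every pair of distributions (Theorems~\ref{thm:cons} and~\ref{thm:loo}).
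\item Degree one fails whenever the priors differ and the level is common to both classes. No deterministic vanishing sequence of levels makes the maximum depth rule universally consistent (Propositions~\ref{prop:linear} and~\ref{prop:det}).
\item The classifier adapts to smoothness, margin and intrinsic dimension (Theorem~\ref{thm:rate}). For twice continuously differentiable densities we compute the regret constant. It is at most that of the optimal weighted nearest neighbour rule, and smaller unless explicit orthogonality relations hold (Theorem~\ref{thm:exact} and Corollary~\ref{cor}).
\end{enumerate}

Sections~\ref{sec:depth} and~\ref{sec:class} define the depth and the classifier. Section~\ref{sec:local} studies the depth at small locality levels, and Section~\ref{sec:main} proves the results above. Section~\ref{sec:ex} treats von Mises--Fisher and Watson classes. Section~\ref{sec:concl} records what remains open.

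\section{Data depths for directional data}\label{sec:depth}

The cosine distance is $\dc(x,x')=1-\langle x,x'\rangle=\|x-x'\|^2/2$. For a Borel probability measure $F$ on $S^{q-1}$, put
\[
\Phi_F(x,t)=F\{x':\dc(x,x')\le t\},\qquad Q_F(x,u)=\inf\{t\ge0:\Phi_F(x,t)\ge u\},
\]
with the convention $Q_F(x,u)=2$ for $u>1$.

\begin{definition}[Local cosine distance depth]
For $\beta\in(0,1]$,
\[
\mathrm{LCDD}^{(\beta)}(x,F)=2-M^{(\beta)}(x,F),\qquad M^{(\beta)}(x,F)=\int_0^1Q_F(x,\beta u)\,du .
\]
The sample version is $2-\hat M^{(\beta)}(x)$, where $\hat M^{(\beta)}(x)$ is the mean of the $k=\lfloor\beta(n-1)\rfloor$ smallest cosine distances from $x$ to a sample of size $n$.
\end{definition}

This is the depth of \citet{grp}, written so as to make sense for every $F$. For fixed $x$, the ordered distances have the joint law of $(Q_F(x,U_{(i)}))_{i\le n}$, where the $U_{(i)}$ are uniform order statistics. We use this representation throughout.

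Densities are taken with respect to the volume of a compact $C^\infty$ submanifold $\cM\subseteq S^{q-1}$ without boundary, of dimension $d\ge1$. The main case is $\cM=S^{q-1}$, $d=q-1$. We write $\Delta$ for the Laplace--Beltrami operator of $\cM$ and $v$ for the volume of a ball of radius $\sqrt2$ in $\mathbb R^d$, and we put
\[
\theta=\frac2d,\qquad \sigma^2=\frac{2(1+\theta)}{1+2\theta}=\frac{2(d+2)}{d+4}.
\]
The letter $K$ denotes constants that do not depend on $x$, $\beta$ or the sample size.

\section{Classification in the depth space}\label{sec:class}

As in \citet{grp}, we observe independent samples of sizes $n_1,n_2$ from $F_1,F_2$, with $N=n_1+n_2$, $n_j/N\to\lambda_j\in(0,1)$ and given priors $\pi_1,\pi_2>0$. Let $\mu=\pi_1F_1+\pi_2F_2$ and $\eta=d(\pi_2F_2)/d\mu$. The Bayes rule $C^*$ equals $2$ where $\eta>1/2$ and $1$ elsewhere. A classifier $C$ has risk $R(C)=\sum_j\pi_jF_j\{C\ne j\}$ and excess risk
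\[
\cE(C)=R(C)-R(C^*)=\int_{\{C\ne C^*\}}|2\eta-1|\,d\mu .
\]
Its \emph{regret} is $\E\,\cE(C)$.

Class $j$ is given the locality level $\gamma_j\beta$. We consider \emph{common levels}, $\gamma_1=\gamma_2=1$, which is the original proposal, and \emph{balanced levels}, $\gamma_j=\pi_0/\pi_j$ with $\pi_0=\min(\pi_1,\pi_2)$. Write $D_j=2-M_j$ and $\hat D_j=2-\hat M_j$ for the population and sample depths in class $j$. The DD-rule is
\[
C_{\beta,s}(x)=\begin{cases}2&\text{if }\hat D_2(x)\ge s(\hat D_1(x)),\\ 1&\text{otherwise.}\end{cases}
\]
If $\hat D_1(x)=\hat D_2(x)=2$, then $x$ occurs in both samples, and we assign it instead to the class with the larger $\pi_j\hat F_j\{x\}$, where $\hat F_j$ is the empirical measure. This convention matters only when $F_1$ and $F_2$ share an atom.

The separator ranges over a set $\cR\subseteq\cP_{k_0}$, where $\cP_{k_0}$ consists of the polynomials of degree at most $k_0\ge1$ with $s(0)=0$. The identity gives the maximum depth rule. One separator plays a special role:
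\begin{equation}\label{eq:s0}
s^\circ(u)=u+\frac{1-c}2\,u(2-u),\qquad c=\Big(\frac{\pi_2\gamma_2}{\pi_1\gamma_1}\Big)^\theta .
\end{equation}
It is the identity for balanced levels. It is increasing on $[0,2]$ if the classes are numbered so that $c\le1$.

\citet{grp} select $\beta$ by a cross-validation scheme that they leave unspecified. We fix the following one. Selection without sample splitting is treated in Theorem~\ref{thm:loo}.

\begin{definition}[Hold-out classifier]
Set aside $\lceil n_j/\log N\rceil$ observations of class $j$, with empirical measure $\hat F_j^{\rm val}$, and compute the depths from the remaining training part. Let $B_N=\{i/N:\ i\in\mathbb N,\ \log^2N\le i\le N\}$. Then $\hat C_N$ is a measurably chosen minimizer of $\hat R(C)=\sum_j\pi_j\hat F_j^{\rm val}\{C\ne j\}$ among the rules $C_{\beta,s}$ with $\beta\in B_N$, $s\in\cR$.
\end{definition}

For fixed depths, the label of a point is the sign of an affine function of the $k_0$ coefficients of $s$. There are at most $N$ levels, so by Sauer's lemma the candidates label $m$ points in at most $N(m+1)^{k_0}$ ways. We use the Vapnik--Chervonenkis relative deviation inequality \citep[Theorem~5.1]{bbl} in the following form. Suppose a family of sets has shatter coefficients at most $N(m+1)^{k_0}$, $m\ge1$, and $\hat F$ is the empirical measure of $m$ independent draws from $F$. Then, with probability at least $1-2N^{-3}$, every set $E$ of the family satisfies
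\begin{equation}\label{eq:vc}
|\hat F(E)-F(E)|\le2\sqrt{F(E)\xi}+4\xi,\qquad \xi=m^{-1}\log\{4N^4(2m+1)^{k_0}\}.
\end{equation}
We also use the margin condition
\begin{equation}\label{eq:margin}
\mu\{|2\eta-1|\le t\}\le Kt^p\qquad(t>0),
\end{equation}
which always holds with $p=0$. The next lemma is a standard consequence.

\begin{lemma}\label{lem:oracle}
Assume \eqref{eq:margin} and let $\delta>0$. For large $N$, with probability at least $1-N^{-2}$,
\[
\cE(\hat C_N)\le(1+\delta)\inf_{\beta\in B_N,\,s\in\cR}\cE(C_{\beta,s})+K_\delta\Big(\frac{\log^2N}N\Big)^{(1+p)/(2+p)} .
\]
The same holds for any subfamily of candidates determined by the training part.
\end{lemma}

\begin{proof}
Let $\xi_N=\log^2N/N$ and condition on the training part. Apply \eqref{eq:vc} in each class to the sets $\{C=2,C^*=1\}$ and $\{C=1,C^*=2\}$. For all candidates,
\[
|\hat R(C)-\hat R(C^*)-\cE(C)|\le K\sqrt{\xi_N\,\mu\{C\ne C^*\}}+K\xi_N .
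\]
Since $\mu\{C\ne C^*\}\le Kt^p+\cE(C)/t$ for all $t>0$, we have $\mu\{C\ne C^*\}\le K\cE(C)^{p/(1+p)}$. By Young's inequality, the right side of the display is at most $\delta'\cE(C)+K_{\delta'}\xi_N^{(1+p)/(2+p)}$ for any $\delta'>0$. Now use $\hat R(\hat C_N)\le\hat R(C)$ and take $\delta'$ small.
\end{proof}

\section{Local cosine distance depth at small levels}\label{sec:local}

\subsection{Population version and properties}

For a singular distribution, the depth need not follow any power law as $\beta\to0$. Two depths can nevertheless be compared.

\begin{lemma}[Comparison of depths]\label{lem:compare}
Let $F_1,F_2$ be arbitrary and the levels balanced. For $\mu$-almost every $x$ such that $\eta(x)\ne1/2$ and $x$ is not an atom of both distributions, the class $C^*(x)$ has strictly the larger population depth at $x$ for all sufficiently small $\beta$.
\end{lemma}

\begin{proof}
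By the Besicovitch differentiation theorem, $\mu$-almost every $x$ lies in the support of $\mu$ and satisfies $\pi_2\Phi_{F_2}(x,t)/\Phi_\mu(x,t)\to\eta(x)$ as $t\downarrow0$. Fix such an $x$, say with $\eta(x)>1/2$. Put
\[
\Psi_j(t)=\Phi_{F_j}(x,t)/\gamma_j=\pi_j\Phi_{F_j}(x,t)/\pi_0,\qquad g_j(u)=Q_{F_j}(x,\gamma_ju).
\]
Then $g_j$ is the left-continuous inverse of $\Psi_j$, and $M_j(x)=\beta^{-1}\int_0^\beta g_j$.

There are $\rho>1$ and $t_0>0$ with $\Psi_2\ge\rho\Psi_1$ on $[0,t_0]$. Also $g_2(0+)=0$, since $x$ lies in the support of $F_2$. Choose $u_0\in(0,1/\rho)$ with $g_2(\rho u_0)\le t_0$. We claim that
\begin{equation}\label{eq:quant}
g_2(u)\le g_2(\rho u)\le g_1(u)\qquad(0<u\le u_0).
\end{equation}
This is clear if $g_1(u)>t_0$. Otherwise it follows from $\Psi_2(g_1(u))\ge\rho\Psi_1(g_1(u))\ge\rho u$.

Hence $M_2(x)\le M_1(x)$ for $\beta\le u_0$. If equality holds, the three left-continuous functions in \eqref{eq:quant} coincide on $(0,\beta]$. There $g_1(u)=g_2(u)=g_2(u\rho^{-i})$ for all $i\ge1$, so $g_1(u)=g_2(u)=0$. This makes $x$ an atom of both distributions.
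\end{proof}

When $F$ has a density $f$, put $\tau(x,u)=\{u/(vf(x))\}^\theta$.

\begin{lemma}[Expansion of the quantiles]\label{lem:exp}
Let $F$ have density $f$ on $\cM$.
\begin{itemize}
\item[(a)] For almost every $x\in\cM$, $u^{-\theta}Q_F(x,u)\to(vf(x))^{-\theta}\in(0,\infty]$ as $u\downarrow0$.
\item[(b)] If $f$ is positive and H\"older of order $\alpha\in(0,2]$, then $|Q_F(x,u)-\tau(x,u)|\le Ku^{\theta+\alpha/d}$ for $x\in\cM$, $0<u\le1$. For $\alpha>1$, the condition means that $\nabla f$ is H\"older of order $\alpha-1$.
\item[(c)] If $f$ is positive and $C^2$, then, uniformly in $x\in\cM$ as $t,u\downarrow0$,
\begin{align}
\partial_t\Phi_F(x,t)&=\tfrac d2\,vf(x)\,t^{d/2-1}\{1+tA(x)/d+o(t)\},\label{eq:shell}\\
Q_F(x,u)&=\tau(x,u)-\frac{\theta A(x)}{d+2}\,\tau(x,u)^2+o(u^{2\theta}).\label{eq:Q2}
\end{align}
Here $A=\Delta f/f+\omega$, and $\omega$ is a continuous function depending only on $\cM$.
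\end{itemize}
\end{lemma}

\begin{proof}
Write the points near $x$ as $x'=\exp_x(\rho\e)$, with $\e$ a unit tangent vector. The acceleration of a geodesic is orthogonal to its velocity, so $r=\|x'-x\|=\rho+O(\rho^3)$, smoothly in $(x,\e,\rho)$. We may therefore use $r=\sqrt{2t}$ as the radial coordinate. The volume element becomes $r^{d-1}\{1+r^2J(x,\e)+O(r^3)\}\,dr\,d\e$ with $J$ smooth. In particular $\{\dc(x,\cdot)\le t\}$ has volume $vt^{d/2}\{1+O(t)\}$, and Lebesgue's differentiation theorem gives (a).

Expand $f$ in $r$ and integrate over $\e$. The linear term, when present, integrates to zero. In case (b) this gives $\Phi_F(x,t)=vf(x)t^{d/2}\{1+O(t^{\alpha/2})\}$. Inversion proves the bound for small $u$. For the other $u$ it holds because $Q_F$ and $\tau$ are bounded.

In case (c), the quadratic term has mean $r^2\Delta f(x)/(2d)$ over $\e$. This gives \eqref{eq:shell}, with $\omega(x)$ equal to $2d$ times the mean of $J(x,\cdot)$. Integration gives $\Phi_F(x,t)=vf(x)t^{d/2}\{1+tA(x)/(d+2)+o(t)\}$, and inversion gives \eqref{eq:Q2}.
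\end{proof}

\subsection{Sample version}

\begin{lemma}[Consistency over all levels]\label{lem:sample}
Let $n\lb_n/\log n\to\infty$. There is a sequence $\delta_n\to0$ such that, for large $n$ and every $F$ and $x$, with probability at least $1-n^{-2}$, all $\beta\in[\lb_n,1]$ satisfy
\[
|\hat M^{(\beta)}(x)-M^{(\beta)}(x,F)|\le\delta_nQ_F(x,2\beta),\qquad \hat M^{(\beta)}(x)\ge\tfrac14Q_F(x,\beta/2).
\]
\end{lemma}

\begin{proof}
By Bernstein's inequality for binomial counts, with probability at least $1-n^{-2}$ we have $|nU_{(i)}-i|\le K(\sqrt{i\log n}+\log n)$ for all $i$. On this event $|U_{(\lceil ku\rceil)}-\beta u|\le\delta_n\beta$ for all $u\in(0,1]$ and $\beta\ge\lb_n$, where $\delta_n=K\{\log n/(n\lb_n)\}^{1/2}$. Since $\hat M^{(\beta)}(x)=\int_0^1Q_F(x,U_{(\lceil ku\rceil)})\,du$, monotonicity gives
\[
\int_0^{1-\delta_n}Q_F(x,\beta u)\,du\le\hat M^{(\beta)}(x)\le\int_0^{1+\delta_n}Q_F(x,\beta u)\,du .
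\]
Both claims follow once $\delta_n\le1/4$.
\end{proof}

By the Borel--Cantelli lemma and Fubini's theorem, almost surely these bounds hold in both classes, for $\mu$-almost every $x$, from some $N$ onwards.

The next lemma describes the fluctuations. Its second part is a manifold version of the central limit theorem of \citet{biau}, with a moving point.

\begin{lemma}\label{lem:clt}
Let $\beta\to0$, $n\beta\to\infty$ and $W(x)=(1+\theta)\hat M^{(\beta)}(x)/\tau(x,\beta)-1$.
\begin{itemize}
\item[(a)] Under the conditions of Lemma~\ref{lem:exp}(b), for each $r\ge1$ and large $n$,
\[
\sup_{x\in\cM}\|W(x)\|_{L^r}\le K_r\{(n\beta)^{-1/2}+\beta^{\alpha/d}\}.
\]
\item[(b)] Under those of Lemma~\ref{lem:exp}(c), if $n\beta^{1+2\theta}$ is bounded and $x_n\to x$ in $\cM$, then
\[
\sqrt{n\beta}\,\Big\{\frac{W(x_n)}\theta+\frac{A(x)\tau(x,\beta)}{d+4}\Big\}\Rightarrow\mathcal N(0,\sigma^2).
\]
\end{itemize}
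\end{lemma}

\begin{proof}
Decompose $W(x)=W'+W''(x)$, where
\[
W'=\frac{1+\theta}k\sum_{i\le k}\Big(\frac{U_{(i)}}\beta\Big)^\theta-1,\qquad
W''(x)=\frac{1+\theta}{k\,\tau(x,\beta)}\sum_{i\le k}(Q_F-\tau)(x,U_{(i)}).
\]
Write $U_{(i)}=\Gamma_i/\Gamma_{n+1}$, where $\Gamma_i=E_1+\dots+E_i$ and the $E_l$ are independent standard exponentials. Let $O_*$ denote a bound valid in every $L^r$. We have $\{k/(\beta\Gamma_{n+1})\}^\theta=1+O_*(n^{-1/2}+k^{-1})$. Since $0<\theta\le2$,
\begin{equation}\label{eq:taylor}
|z^\theta-1-\theta(z-1)|\le K(z-1)^2\qquad(z\ge0).
\end{equation}
Apply this to $z=\Gamma_i/i=1+O_*(i^{-1/2})$ and sum over $i$. This gives
\[
W'=\frac{1+\theta}k\sum_{l\le k}c_l(E_l-1)+O_*(n^{-1/2}+k^{-1}),\qquad c_l=\frac\theta k\sum_{i=l}^k\Big(\frac ik\Big)^{\theta-1}.
\]
Uniformly in $l$, $c_l=1-(l/k)^\theta+o(1)$, and
\begin{equation}\label{eq:epan}
\int_0^1(1-u^\theta)^2du=\frac{2\theta^2}{(1+\theta)(1+2\theta)} .
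\end{equation}
Rosenthal's inequality gives $W'=O_*(k^{-1/2})$, and Lindeberg's theorem gives $\sqrt k\,W'\Rightarrow\mathcal N(0,\theta^2\sigma^2)$.

In case (a), $|W''(x)|\le K\beta^{-\theta}U_{(k)}^{\theta+\alpha/d}=O_*(\beta^{\alpha/d})$. In case (b), $k^{-1}\sum_{i\le k}(U_{(i)}/\beta)^{2\theta}\to1/(1+2\theta)$ in probability. So \eqref{eq:Q2} gives $W''(x_n)=-\theta A(x)\tau(x,\beta)/(d+4)+o_P(\beta^\theta)$.
\end{proof}

The profile $1-(l/k)^{2/d}$ is that of the optimal weights of \citet{samworth}. Here it arises from an unweighted mean of cosine distances, whose computation does not involve $d$.

\section{DD-classifier with local depth}\label{sec:main}

\subsection{Bayes consistency}

\begin{theorem}[Bayes consistency without (A1)]\label{thm:cons}
We have $R(\hat C_N)\to R(C^*)$ almost surely in each of the following cases.
\begin{itemize}
\item[(a)] $F_1$ and $F_2$ are arbitrary, the levels are balanced, and $\cR$ contains the identity.
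\item[(b)] $F_1$ and $F_2$ have arbitrary densities on $\cM$, the levels are common or balanced, and $\cR$ contains $s^\circ$. In particular one may take $\cR=\cP_{k_0}$ with $k_0\ge2$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:oracle} with $p=0$ and the Borel--Cantelli lemma, it suffices to show that $\inf_{\beta\in B_N,s\in\cR}\cE(C_{\beta,s})\to0$ almost surely.

\step{1} Consider (a). Fix $\beta>0$ and choose $\beta_N\in B_N$ with $\beta_N\to\beta$. Let $G_\beta$ be the set of points $x$ with $\eta(x)\ne1/2$ at which either the class $C^*(x)$ has strictly the larger population depth, or $F_j\{x\}>\gamma_j\beta$ for both $j$.

At a point of the first kind, the sample depths at level $\beta_N$ converge almost surely to the population depths at level $\beta$. This follows from Lemma~\ref{lem:sample} and the continuity of $M^{(\beta)}$ in $\beta$. At a point of the second kind, $\hat F_j\{x\}\to F_j\{x\}$ almost surely by Hoeffding's inequality. So eventually both sample depths equal $2$, and our convention selects $C^*(x)$. By Fubini's theorem and dominated convergence, almost surely
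\[
\limsup_N\cE(C_{\beta_N,\mathrm{id}})\le\mu(\{\eta\ne1/2\}\setminus G_\beta).
\]
By Lemma~\ref{lem:compare}, the right side tends to zero along $\beta=1/i$, $i\to\infty$.

\step{2} Consider (b). Let $\lb_N\le\ub_N\to0$ with $N\lb_N/\log N\to\infty$. We prove the stronger statement
\begin{equation}\label{eq:unif}
\sup_{\lb_N\le\beta\le\ub_N}\cE(C_{\beta,s^\circ})\to0\quad\text{almost surely.}
\end{equation}
By Lemmas~\ref{lem:exp}(a) and~\ref{lem:sample}, almost surely, for $\mu$-almost every $x$ and uniformly in this range of $\beta$,
\begin{equation}\label{eq:y}
\beta^{-\theta}\hat M_j(x)\to y_j(x):=\frac1{1+\theta}\Big(\frac{\gamma_j}{vf_j(x)}\Big)^\theta\in(0,\infty].
\end{equation}
By \eqref{eq:s0}, the rule chooses class $2$ exactly when
\begin{equation}\label{eq:rule}
\hat M_2\le\hat M_1\{c+(1-c)\hat M_1/2\}.
\end{equation}
The factor in braces lies between $c$ and $1$. So if exactly one of $f_1(x),f_2(x)$ vanishes, the decision is eventually correct. If both are positive, that factor tends to $c$, while $\hat M_2/\hat M_1\to c\{\pi_1f_1(x)/(\pi_2f_2(x))\}^\theta$. The decision is then eventually correct unless $\eta(x)=1/2$. All of this is uniform in $\beta$, so dominated convergence gives \eqref{eq:unif}.
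\end{proof}

\begin{remark}
For $\cR=\cP_{k_0}$, the hypotheses of \citet{grp} allow one further case: $k_0=1$, unequal priors and (A1). Consistency holds there too. Since $D_1>0$, almost every $x$ lies strictly on the correct side of the separator $s_B(u)-\delta u$ at level $\beta^*$ once $\delta>0$ is small. The argument of Step~1 then applies, with $\delta\to0$. Their conclusions on the convergence of the selected parameters to $\beta^*$ and $s_B$ have no counterpart without (A1).
\end{remark}

\citet{grp} fit the separator on the observations that define the depths, each point being excluded from its own neighbourhood. This procedure does not need (A1) either. Compute the depths from the whole samples, with $k_j=\lfloor\gamma_j\beta(n_j-1)\rfloor$ neighbours. Let $\tilde R(\beta,s)$ be the resulting prior-weighted leave-one-out error, and let $\tilde s_\beta$ minimize it over $\cR$.

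\begin{theorem}[Consistency without sample splitting]\label{thm:loo}
Assume the conditions of Theorem~\ref{thm:cons}(b). If $\lb_N\le\ub_N$, $N\lb_N/\log N\to\infty$ and $\ub_N\log N\to0$, then
\[
\sup_{\lb_N\le\beta\le\ub_N}\cE(C_{\beta,\tilde s_\beta})\to0\quad\text{almost surely.}
\]
Hence every data-driven choice of $\beta$ in this range is strongly Bayes consistent.
\end{theorem}

\begin{proof}
By \eqref{eq:unif}, it suffices to prove $\sup_{\beta,s}|\tilde R(\beta,s)-R(C_{\beta,s})|\to0$ almost surely. We apply the stability idea of \citet{dw} to blocks of observations. Let $m=\lceil(\log N/\ub_N)^{1/2}\rceil$, so that $m/\log N\to\infty$, $m\ub_N\to0$ and $m=o(N)$.

Fix $j$. For a set $I$ of $m$ indices of sample $j$, let $C^I_{\beta,s}$ be the rule computed without these observations and with the same $k_1,k_2$. Let $\hat F_I$ be their empirical measure, and put
\[
Z_I=\sup_{\beta,s}\big|(\hat F_I-F_j)\{C^I_{\beta,s}\ne j\}\big| .
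\]
At most $N$ pairs $(k_1,k_2)$ occur as $\beta$ varies. By \eqref{eq:vc}, $Z_I\le K(\log N/m)^{1/2}$ except with probability $2N^{-3}$. By Markov's inequality, with probability at least $1-2N^{-2}$ this bound fails for at most a fraction $1/N$ of the sets $I$. So the average $\bar Z$ of the $Z_I$ tends to zero almost surely.

Now fix the data and draw $I$ uniformly. For any $x$, $C^I_{\beta,s}(x)=C_{\beta,s}(x)$ unless $I$ contains one of the $k_j$ neighbours of $x$. This has probability at most $m\ub_N$. Likewise, given $i\in I$, the label that $C^I_{\beta,s}$ gives to observation $i$ differs from its leave-one-out label with probability at most $m\ub_N$. Averaging over $I$, the leave-one-out error in class $j$ differs from $F_j\{C_{\beta,s}\ne j\}$ by at most $\bar Z+2m\ub_N$, for all $\beta$ and $s$.
\end{proof}

One may also fit $\tilde s_\beta$ on the training part and use the hold-out error only to choose $\beta$ from the whole grid $B_N$. This two-stage rule is strongly consistent under the conditions of Theorem~\ref{thm:cons}(b). To see this, combine Lemma~\ref{lem:oracle} with Theorem~\ref{thm:loo} at the level $\min B_N$.

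\subsection{The role of the degree and of the locality level}

\begin{proposition}[Degree one is not enough]\label{prop:linear}
Let $\pi_1\ne\pi_2$ and let the levels be common. There are positive $C^\infty$ densities on $S^{q-1}$ for which $\liminf_N\inf_{\beta\in B_N,\,s\in\cP_1}\cE(C_{\beta,s})>0$ almost surely.
\end{proposition}

\begin{proof}
A linear separator thresholds the ratio of the depths. We construct two regions that this ratio orders wrongly at every level. That property is symmetric in the classes, so we may assume $\pi_2>\pi_1$.

\step{1} Fix a pole $\e$ and $0<\epsilon<\min(1,\pi_2/\pi_1-1)$. Let $G_2$ be uniform and $dG_1=(1+\epsilon\langle\e,x\rangle)\,dG_2$. For small $\rho\in(0,1)$, let $H_1,H_2$ be distributions with smooth densities supported in $\{\dc(-\e,\cdot)<\rho\}$, and put $F_j=(G_j+H_j)/2$. Take the density of $H_2$ nonincreasing in the distance from $-\e$, so that $Q_{H_2}(-\e,u)\le K\rho u^\theta$. Take $H_1$ so peaked that $\pi_1f_1(-\e)>\pi_2f_2(-\e)$. Then $\eta>1/2$ near $\e$ and $\eta<1/2$ near $-\e$. The constants below do not depend on $\rho$ or $H_1$.

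\step{2} Put $g=Q_{F_2}-Q_{F_1}$. We have $\Phi_{F_1}(\e,t)\ge\Phi_{F_2}(\e,t)$ for $t\le2-\rho$, so $g(\e,u)\ge-\rho$ for all $u$. On the cap around $\e$ of $G_2$-mass $1/4$, we have $f_1\ge(1+\epsilon')f_2$ for a fixed $\epsilon'>0$. Hence, for $u\le1/8$,
\[
g(\e,u)\ge Q_{G_2}(\e,2u)-Q_{G_2}\big(\e,2u/(1+\epsilon')\big)\ge c_0u^\theta
\]
with $c_0>0$. For small $\rho$, integration gives $M_2(\e)-M_1(\e)\ge c_1\beta^\theta$ for all $\beta\in(0,1]$, with $c_1>0$.

At the other pole, $\Phi_{F_2}(-\e,t)\ge\Phi_{F_1}(-\e,t)$ for $t\ge\rho$, so $g(-\e,u)\le\rho$. For $u\le1/2$ we also have $g(-\e,u)\le Q_{H_2}(-\e,2u)$. Thus $M_2(-\e)-M_1(-\e)\le K\rho\beta^\theta$ for all $\beta$. Finally $D_1(-\e)\ge2-(2+\rho)/2\ge1/2$.

\step{3} Let $\chi(x,\beta)=\beta^{-\theta}(1-D_2/D_1)=\beta^{-\theta}(M_2-M_1)/D_1$. For small $\rho$ and all $\beta$, Step~2 gives $\chi(\e,\beta)\ge c_1/2$ and $\chi(-\e,\beta)\le c_1/8$. By Lemma~\ref{lem:exp}(b), $\chi$ extends continuously to $S^{q-1}\times[0,1]$. So there are neighbourhoods $O\subset\{\eta>1/2\}$ of $\e$ and $O'\subset\{\eta<1/2\}$ of $-\e$ on which $\chi\ge c_1/3$ and $\chi\le c_1/4$ respectively, for all $\beta$.

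Since $Q_{F_j}(x,2\beta)=O(\beta^\theta)$, Lemma~\ref{lem:sample} shows that the sample version $\hat\chi$ satisfies $\max_{\beta\in B_N}|\hat\chi-\chi|\to0$, almost surely for almost every $x$. For almost every $(x,x')\in O\times O'$, therefore, eventually every linear rule misclassifies $x$ or $x'$. Integrate over the pairs with respect to $\tilde\mu\otimes\tilde\mu$, where $d\tilde\mu=|2\eta-1|\,d\mu$. The lower limit in the statement is at least $\min\{\tilde\mu(O),\tilde\mu(O')\}>0$.
\end{proof}

Thus, with common levels and $\cR=\cP_{k_0}$, \emph{the classifier $\hat C_N$ is consistent for all pairs of densities if and only if $k_0\ge2$ or $\pi_1=\pi_2$.}

For nearest neighbour voting, any sequence with $k\to\infty$ and $k/N\to0$ is universally consistent \citep{stone}. The maximum depth rule behaves differently.

\begin{proposition}[Deterministic levels are not enough]\label{prop:det}
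Let $\pi_1=\pi_2$ and $n_1=n_2=n$. For every deterministic sequence $1\le k_n=o(n)$, there are atomless $F_1,F_2$ for which the regret of the maximum depth rule with $k_n$ neighbours does not tend to zero.
\end{proposition}

\begin{proof}
We build a Cantor set in a great circle, starting from two disjoint closed arcs. Suppose the current stage has $L$ arcs. Choose an even $J$, at least the stage number, so large that $k_n\le J/16$ for $n=JL$. Parametrize each arc by length as $[0,\Lambda]$, and replace it by the children $\Lambda\epsilon^i[1,1+\epsilon]$, $1\le i\le J$, where $\epsilon$ is chosen below. Let $\mu$ give equal mass to the arcs of each stage. Let $\eta=3/4$ on one initial arc and $\eta=1/4$ on the other.

Take $x$ in a child of index $i\le J/2$. Consider the event that this child contains exactly one observation, that its class is not $C^*(x)$, and that the later children of the same arc contain at least $k_n$ observations of each class. The expected counts in the child of $x$ are $1/2$ and $3/2$, and those in the later children are at least $J/4$. So the probability of the event tends to $e^{-2}/2$ along the stages, uniformly in $x$.

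Divide the cosine distances from $x$ by $\Lambda^2\epsilon^{2i}/2$. As $\epsilon\to0$, they tend uniformly to $0$ on the child of $x$, to $1$ on the later children, and to $\infty$ on all other arcs of the new stage. On the event above, the rescaled sums of the $k_n$ smallest distances thus tend to $k_n$ for the class $C^*(x)$ and to $k_n-1$ for the other. We fix $\epsilon$ so small that the event forces an error at every such $x$. These points have mass $1/2$, so the upper limit of the regret is at least $e^{-2}/8$.
\end{proof}

\subsection{Rates and exact regret}

From now on $f_1,f_2$ are positive and continuous on $\cM$. Put $\ell=\log\{\pi_2f_2/(\pi_1f_1)\}$ and $h=\beta^\theta$, and let $y=y_1$ be as in \eqref{eq:y}. For a polynomial $P$ of degree less than $k_0$, define
\[
s_P(u)=s^\circ(u)-\tfrac12\theta c\,h^2\,u\,P\big((2-u)/h\big).
\]
This separator belongs to $\cP_{k_0}$ if $k_0\ge2$ or $c=1$.

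Write $\hat M_j=hy_j(1+W_j)$, so that $W_j$ is the variable of Lemma~\ref{lem:clt} for class $j$. Note that $y_2=cye^{-\theta\ell}$. Replacing $s^\circ$ by $s_P$ adds $\theta ch^2(1-\hat M_1/2)P(\hat M_1/h)$ to the right side of \eqref{eq:rule}. Dividing by $chy$, we find
\begin{equation}\label{eq:decision}
C_{\beta,s_P}=2\iff1-e^{-\theta\ell}+\Xi\ge0,
\end{equation}
where
\[
\Xi=W_1-e^{-\theta\ell}W_2+h\Big\{\frac{1-c}{2c}\,y(1+W_1)^2+\theta\Big(1-\frac{\hat M_1}2\Big)\frac{P(y(1+W_1))}y\Big\}.
\]
Since $\ell$ is bounded, an error at $x$ requires $|\Xi(x)|\ge|\ell(x)|/K$. Suppose the densities are H\"older of order $\alpha\le2$, $\beta\to0$ and $N\beta\to\infty$. Then $h\le\beta^{\alpha/d}$, and Lemma~\ref{lem:clt}(a) with Markov's inequality gives, for every $r\ge1$,
\begin{equation}\label{eq:tail}
\Prob\{C_{\beta,s_P}(x)\ne C^*(x)\}\le K_{r,P}\Big(\frac{(N\beta)^{-1/2}+\beta^{\alpha/d}}{|\ell(x)|}\Big)^r .
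\end{equation}

\begin{theorem}[Adaptive rate]\label{thm:rate}
Let $f_1,f_2$ be positive and H\"older of order $\alpha\in(0,2]$, and assume \eqref{eq:margin}. For $\beta\asymp N^{-d/(2\alpha+d)}$,
\[
\E\,\cE(C_{\beta,s^\circ})=O\big(N^{-\alpha(1+p)/(2\alpha+d)}\big).
\]
If $\alpha p<d$ and $s^\circ\in\cR$, the same bound holds for $\hat C_N$.
\end{theorem}

\begin{proof}
Let $\epsilon=N^{-\alpha/(2\alpha+d)}$. The set $\{|2\eta-1|\le\epsilon\}$ contributes at most $K\epsilon^{1+p}$ to the regret. Since $|2\eta-1|\le|\ell|$, \eqref{eq:tail} with $r=p+2$ shows that $\{2^i\epsilon<|2\eta-1|\le2^{i+1}\epsilon\}$ contributes at most $K2^{-i}\epsilon^{1+p}$. Sum over $i\ge0$. The last claim follows from Lemma~\ref{lem:oracle}, because $\alpha p<d$ is equivalent to $1/(2+p)>\alpha/(2\alpha+d)$.
\end{proof}

This is the rate of \citet{at} for H\"older regression functions under their strong density assumption. With $\cR=\cP_2$, the classifier attains it without knowing $\alpha$, $p$, $d$ or $\cM$. To find the constant, we assume:
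\begin{itemize}
\item[(S)] $f_1,f_2$ are positive and $C^2$ on $\cM$, the set $\Sigma=\{\ell=0\}$ is nonempty, and $\nabla\ell\ne0$ on $\Sigma$.
\end{itemize}
Let $\nu$ be the measure on $\Sigma$ with density $\pi_1f_1/(2\|\nabla\ell\|)$ with respect to $(d-1)$-dimensional volume, which is counting measure if $d=1$. The next lemma isolates the integration along $\Sigma$ used by \citet{hps} and \citet{samworth}.

\begin{lemma}\label{lem:tube}
Assume (S) and let $0<\epsilon_N\to0$. Let $C_N$ be random classifiers that equal $2$ where $T_N>0$ and $1$ where $T_N<0$. Suppose there are random variables $\zeta_x$ such that $T_N(x_N)\Rightarrow z+\zeta_x$ whenever $x_N\to x\in\Sigma$ and $\ell(x_N)=\epsilon_Nz$. Then
\[
\liminf_N\epsilon_N^{-2}\,\E\,\cE(C_N)\ge\int_\Sigma\E\zeta_x^2\,d\nu(x).
\]
If also $\Prob\{C_N(x)\ne C^*(x)\}\le K(\epsilon_N/|\ell(x)|)^3$ on $\cM$, the limit exists and equals the right side.
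\end{lemma}

\begin{proof}
For small $\delta$, the flow of $\nabla\ell/\|\nabla\ell\|^2$ identifies $\{|\ell|\le\delta\}$ with $\Sigma\times[-\delta,\delta]$, the second coordinate being $t=\ell$. In these coordinates $|2\eta-1|\,d\mu=2|t|\{1+o(1)\}\,dt\,d\nu$, uniformly as $t\to0$. Substitute $t=\epsilon_Nz$. For each $x\in\Sigma$ and almost every $z$, the error probability tends to $\Prob\{z(z+\zeta_x)<0\}$. Moreover
\[
\int_{\mathbb R}2|z|\,\Prob\{z(z+\zeta_x)<0\}\,dz=\E\zeta_x^2 .
\]
Fatou's lemma gives the first claim. Under the additional bound, the integrand is dominated by $K\min(|z|,z^{-2})$, and $\{|\ell|>\delta\}$ contributes $O(\epsilon_N^3)$ to the regret.
\end{proof}

With $A_j=\Delta f_j/f_j+\omega$, define on $\Sigma$ the bias function
\[
a=y\,\Big\{\frac{1+\theta}{d+4}(cA_2-A_1)+\frac{1-c}{2\theta c}\Big\},
\]
and put
\[
\mathsf V=\sigma^2\nu(\Sigma)\Big(\frac1{\lambda_1\gamma_1}+\frac1{\lambda_2\gamma_2}\Big),\qquad
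\mathsf B(P)=\int_\Sigma\Big(a+\frac{P(y)}y\Big)^2d\nu,\qquad
\mathsf B^*=\min_{\deg P<k_0}\mathsf B(P).
\]
Finally, for $B\ge0$, let
\[
\mathcal K(B)=\inf_{b>0}\Big(\frac{\mathsf V}b+Bb^{4/d}\Big)=(d+4)\Big(\frac{\mathsf V}4\Big)^{4/(d+4)}\Big(\frac Bd\Big)^{d/(d+4)} .
\]

\begin{theorem}[Exact regret]\label{thm:exact}
Assume (S), with common or balanced levels, and let $k_0\ge2$ or $c=1$.
\begin{itemize}
\item[(i)] For every $d\ge1$, if $N^{d/(d+4)}\beta\to b\in(0,\infty)$, then
\[
N^{4/(d+4)}\,\E\,\cE(C_{\beta,s_P})\to\mathsf V/b+\mathsf B(P)\,b^{4/d}.
\]
\item[(ii)] If $d\ge3$ and $\cR=\cP_{k_0}$, then $\limsup_NN^{4/(d+4)}\,\E\,\cE(\hat C_N)\le\mathcal K(\mathsf B^*)$.
\end{itemize}
\end{theorem}

\begin{proof}
In view of \eqref{eq:decision}, take $\epsilon_N=h$ and $T_N=(1-e^{-\theta\ell}+\Xi)/(\theta h)$. Let $x_N\to x\in\Sigma$ with $\ell(x_N)=hz$. We have $N\beta h^2\to b^{1+4/d}$, and the training sizes are asymptotic to $\lambda_jN$. So Lemma~\ref{lem:clt}(b) gives, independently for $j=1,2$,
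\[
\frac{W_j(x_N)}{\theta h}\Rightarrow\mathcal N\Big(-\frac{1+\theta}{d+4}A_j(x)y_j(x),\ \frac{\sigma^2}{\lambda_j\gamma_jb^{1+4/d}}\Big).
\]
Since $y_2=cy$ on $\Sigma$, it follows that $T_N(x_N)\Rightarrow z+\zeta_x$. Here $\zeta_x$ is normal with mean $a(x)+P(y(x))/y(x)$ and variance $\mathsf Vb^{-1-4/d}/\nu(\Sigma)$. The additional bound in Lemma~\ref{lem:tube} is \eqref{eq:tail} with $\alpha=2$ and $r=3$. As $N^{4/(d+4)}h^2\to b^{4/d}$, this proves (i).

Condition (S) implies \eqref{eq:margin} with $p=1$. For $d\ge3$, the remainder $(\log^2N/N)^{2/3}$ in Lemma~\ref{lem:oracle} is $o(N^{-4/(d+4)})$. Take expectations in that lemma and apply (i) with $\beta\in B_N$. Then let $\delta\to0$ and take the infimum over $b$ and $P$.
\end{proof}

The separator therefore acts as a bias correction. It removes the projection of $a$ onto the span of $y^{-1},1,\dots,y^{k_0-2}$ in $L^2(\nu)$, and leaves the variance unchanged.

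\subsection{Comparison with weighted nearest neighbours}

In this subsection the levels are balanced, and the $N$ labelled observations are drawn independently from the mixture, so that $\lambda_j=\pi_j$. Theorem~\ref{thm:exact} remains valid. Indeed, it holds for every sequence of class sizes with $|n_j/N-\pi_j|\le N^{-1/4}$, hence uniformly over them, and the other sizes have probability at most $2e^{-2\sqrt N}$.

Let $Y_i=1$ if the $i$-th nearest observation to $x$ belongs to class $2$, and $Y_i=-1$ otherwise, with ties broken by index. Let $w_i=w_{Ni}\ge0$ be deterministic weights that sum to one and vanish beyond some rank $o(N)$. The weighted nearest neighbour rule $C_N^w$ follows the sign of $\sum_iw_iY_i$. The next result transfers the Euclidean lower bound of \citet[Theorem~2]{samworth} to $\cM$.

\begin{proposition}\label{prop:wnn}
Under (S), every such rule satisfies $\liminf_NN^{4/(d+4)}\,\E\,\cE(C_N^w)\ge\mathcal K(\mathsf B(0))$.
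\end{proposition}

\begin{proof}
We may assume $\mathsf B(0)>0$ and pass to subsequences freely. Given the ordered distances $t_i=Q_\mu(x,U_{(i)})$, the $Y_i$ are independent. By \eqref{eq:shell}, their means are
\begin{equation}\label{eq:mi}
m_i=\tanh\Big(\tfrac12\big\{\ell(x)+t_i(A_2-A_1)(x)/d+o(t_i)\big\}\Big).
\end{equation}
The largest $t_i$ with $w_i>0$ tends to zero in probability. Realize $Y_i=\operatorname{sign}(m_i+V_i)$, with the $V_i$ uniform on $(-1,1)$ and independent of each other and of the distances. Put $Y_i^0=\operatorname{sign}V_i$. Conditionally, $Y_i-Y_i^0$ has mean $m_i$, mean absolute value $|m_i|$ and second moment $2|m_i|$. The variable $Z_N=\sum_iw_iY_i^0/\|w\|$ is symmetric, with variance one and fourth moment at most three.

\step{1} Suppose $\|w\|\ge w_0>0$ along a subsequence. The Paley--Zygmund inequality gives $\Prob\{Z_N\le-1/2\}\ge3/32$. Also $\limsup\E|\sum_iw_i(Y_i-Y_i^0)|\le|2\eta(x)-1|$. On the set $\{0<2\eta-1<w_0/100\}$, which has positive mass, the error probability thus has lower limit at least $3/32-1/50$. The regret then stays bounded away from zero. So we may assume $\|w\|\to0$.

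\step{2} Define $L$ by $\sum_iw_i(i/L)^\theta=1/(1+2\theta)$, and put $\beta=L/(2\pi_0N)$ and $h=\beta^\theta$. Then $\epsilon_N=\max(h,\|w\|)\to0$. Along a subsequence, $h/\epsilon_N\to h_*$, $\|w\|/\epsilon_N\to w_*$ and $Z_N\Rightarrow Z$, with $\E Z=0$ and $\E Z^2=1$.

By \eqref{eq:taylor}, $\E|U_{(i)}^\theta-(i/N)^\theta|\le Ki^{-1/2}(i/N)^\theta$. Since $\max_iw_i\to0$, we have $\sum_iw_ii^\theta\to\infty$, and hence $\sum_iw_ii^{\theta-1/2}=o(\sum_iw_ii^\theta)$. Therefore
\[
\sum_iw_iU_{(i)}^\theta=\frac{(2\pi_0)^\theta h}{1+2\theta}\{1+o_P(1)\}.
\]
Let $\bar f=\pi_1f_1+\pi_2f_2$. On $\Sigma$ we have $a=(A_2-A_1)\{2\pi_0/(v\bar f)\}^\theta/(d+4)$. If $x_N\to x\in\Sigma$ and $\ell(x_N)=\epsilon_Nz$, then \eqref{eq:mi} and Lemma~\ref{lem:exp} give, at $x_N$,
\[
2\sum_iw_im_i=\epsilon_Nz+ha(x)+o_P(\epsilon_N).
\]
The conditional second moments give $\sum_iw_i(Y_i-Y_i^0-m_i)=o_P(\|w\|)$. Thus $2\epsilon_N^{-1}\sum_iw_iY_i\Rightarrow z+h_*a(x)+2w_*Z$. Since $\max(h_*,w_*)=1$, Lemma~\ref{lem:tube} yields
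\[
\E\,\cE(C_N^w)\ge\{1+o(1)\}\big\{4\nu(\Sigma)\|w\|^2+\mathsf B(0)\beta^{4/d}\big\}.
\]

\step{3} By the Cauchy--Schwarz inequality,
\[
\frac{2\theta}{1+2\theta}=\sum_iw_i\{1-(i/L)^\theta\}\le\sum_iw_i\{1-(i/L)^\theta\}_+\le\|w\|\Big\{L\int_0^1(1-u^\theta)^2du\Big\}^{1/2}.
\]
By \eqref{eq:epan}, $\|w\|^2\ge\sigma^2/L$. Here $\mathsf V=2\sigma^2\nu(\Sigma)/\pi_0$, so $4\nu(\Sigma)\|w\|^2\ge\mathsf V/(N\beta)$. Minimizing over $\beta$ completes the proof.
\end{proof}

\begin{corollary}\label{cor}
Assume (S) and $\mathsf B(0)>0$. In every dimension, the maximum depth rule at its best level attains the bound $\mathcal K(\mathsf B(0))$ of Proposition~\ref{prop:wnn}. If $d\ge3$ and $\cR=\cP_{k_0}$, then, for every sequence of weights as above,
\[
\limsup_N\frac{\E\,\cE(\hat C_N)}{\E\,\cE(C_N^w)}\le\Big(\frac{\mathsf B^*}{\mathsf B(0)}\Big)^{d/(d+4)}\le1 .
\]
The last inequality is strict unless $\int_\Sigma a\,y^i\,d\nu=0$ for all $i=-1,\dots,k_0-2$.
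\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:exact}(i) with $P=0$. The second combines Theorem~\ref{thm:exact}(ii) with Proposition~\ref{prop:wnn}. Finally, $\mathsf B^*$ is the squared distance in $L^2(\nu)$ from $a$ to the span of these powers of $y$.
\end{proof}

\section{Examples}\label{sec:ex}

The simulations of \citet{grp} use von Mises--Fisher and Watson distributions. Their densities on $\cM=S^{q-1}$ are proportional to $\exp(\kappa t)$ and $\exp(\kappa t^2)$, where $t=\langle\e,x\rangle$. Since $\Delta g(t)=(1-t^2)g''(t)-d\,t\,g'(t)$, the ratio $\Delta f/f$ equals
\[
\kappa^2(1-t^2)-d\kappa t\qquad\text{and}\qquad(1-t^2)(2\kappa+4\kappa^2t^2)-2d\kappa t^2,
\]
respectively. Each is a polynomial in $\log f$. On $\Sigma$, both densities are continuous functions of $y$, and hence so is $a$. By the Weierstrass theorem, $\mathsf B^*\to0$ as $k_0\to\infty$ for any two such classes satisfying (S). When $\mathsf B(0)>0$, a large fixed degree thus makes the bound in Corollary~\ref{cor} as small as desired.

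The bound can also be zero. Take equal priors and two von Mises--Fisher classes with the same mean direction and $0<\kappa_1<\kappa_2$. Let $m(\kappa)$ be the mean of $t$. It is the derivative of $\log\int\exp(\kappa t)$ and increases with $\kappa$. Then $\ell=(\kappa_2-\kappa_1)(t-t_0)$, where $t_0\in(0,m(\kappa_2))$ is the average of $m$ over $[\kappa_1,\kappa_2]$. Integration by parts gives $d\,m(\kappa)=\kappa\,\E(1-t^2)\le\kappa\{1-m(\kappa)^2\}$, so $d\,t_0\le\kappa_2(1-t_0^2)$. On $\Sigma$, therefore,
\[
A_2-A_1=(\kappa_2-\kappa_1)\{(\kappa_1+\kappa_2)(1-t_0^2)-d\,t_0\}>0 .
\]
Both $a$ and $y$ are positive constants on $\Sigma$, so $\mathsf B(0)>0=\mathsf B^*$ already for $k_0=1$. For $q\ge4$, the regret of $\hat C_N$ is then of smaller order than that of every rule $C_N^w$.

\section{Conclusion}\label{sec:concl}

Bayes consistency of the LCDD-based classifier does not require the Bayes rule to be a DD-rule. Quadratic separators suffice for all densities, and balanced levels suffice for all distributions. For smooth densities, averaging cosine distances reproduces the optimal nearest neighbour weighting, and the separator then removes part of its bias.

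Three limitations remain. We have not proved consistency when the rule is refitted on the whole sample after selecting a level outside the range of Theorem~\ref{thm:loo}. For $d\le2$, the regret constant is established for deterministic tuning only. Finally, Corollary~\ref{cor} concerns nonnegative weights that depend only on ranks; signed weights give faster rates under further smoothness \citep[Section~4]{samworth}.

\end{document}
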